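# When Preserving Sparsity Is Lossless: Curvature and Triangle Inequalities in Quadratic Unconstrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Quadratic Unconstrained Binary Optimization, the triangle inequalities and the semidefinite constraint can each be imposed without loss using only the linearization variables on the sparsity graph of the cost matrix. Odd-cycle inequalities serve for the former, and gradient inequalities of convex quadratics with the same pattern for the latter. We determine when the two families together attain the bound of the dense semidefinite relaxation with triangle inequalities. They do so for all instances on a graph if and only if each of its blocks is complete or series-parallel. Every other graph carries an open set of instances that the dense relaxation solves exactly and the sparse one does not. This follows from a completion theorem with six forbidden induced minors, which also covers the Maximum Cut problem with weights of arbitrary sign. We further show that, on a 3-connected graph, omitting any single variable lowers the bound for some instance. Finally, we give explicit instances with $n$ variables and $O(n)$ non-zeros that need $n^2/100$ additional variables before the two families attain the dense bound exactly.

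## 1 Introduction

An instance of Quadratic Unconstrained Binary Optimization (QUBO) asks for the minimum $\gamma^*$ of $\gamma(x)=x^\mathsf{T}Ax+b^\mathsf{T}x$ over $x\in\{0,1\}^n$, where $A$ is symmetric. A strong lower bound comes from the semidefinite relaxation with all McCormick and triangle inequalities [15]. We call it the *dense bound*, since it has a variable for every product $x_ix_j$, however sparse $A$ may be.

Neither ingredient needs these variables on its own. The triangle inequalities can be replaced by the odd-cycle inequalities of the sparsity graph [1, 2]. The semidefinite constraint can be replaced by linear inequalities supported on that graph, as exploited by Günlük et al. [10].

Mallach [13] recently combined the odd-cycle relaxation with the gradient inequalities of one convexification of $\gamma$. This brings curvature information into a linear program while keeping the pattern of $A$. He leaves open how close the result comes to the dense bound. One source of loss is that only one convex function is used. We ask about a second one: *if all convex quadratics with the given pattern are admitted, for which patterns is it free to preserve sparsity in both ingredients at once?*

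This is a simultaneous completion problem. A point of the sparse relaxation has one completion that is positive semidefinite and another that satisfies the triangle inequalities. The dense relaxation demands a single completion with both properties.

We solve this problem for all graphs. For QUBO, the two bounds agree on all instances if and only if every block of the sparsity graph is complete or series-parallel. In each block, then, either no variable has been omitted or the linear relaxation is already exact. On all other graphs there are instances where the dense bound equals $\gamma^*$ and the sparse bound is strictly smaller. With a single convexification, as in [13], the class shrinks to the graphs without a $K_4$ minor. For the Maximum Cut problem with weights of arbitrary sign, the answer is a list of six forbidden induced minors, each on six vertices.

Two of these obstructions are chordal, so passing to a chordal extension, as in sparse semidefinite programming [8], does not repair the loss. In fact, on a 3-connected QUBO pattern, such as a wheel or a toroidal grid, each of the $\binom n2$ variables is needed for some instance. Even if the additional variables are chosen after seeing the instance, quadratically many can be necessary at bounded pathwidth. All these results concern exact equality of bounds. We do not estimate the size of the loss.

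Section 2 introduces the relaxations and discusses related work. Section 3 proves the characterization, Section 4 treats additional variables, and Section 5 concludes.

## 2 Notation, Preliminaries, and Related Work

Graphs are finite and simple. An *induced minor* is obtained by deleting vertices and contracting edges, without deleting edges. A *block* is a maximal connected subgraph without a cut vertex, and *series-parallel* means having no $K_4$ minor. We write $e$ for the all-ones vector and $J=ee^\mathsf{T}$.

A symmetric matrix is *supported on* $G=(\{1,\dots,n\},E)$ if its off-diagonal entries vanish outside $E$. An instance is supported on $G$ if $A$ is.

### 2.1 Linear and Semidefinite Relaxations

All relaxations minimize $g(x,X):=\langle A,X\rangle+b^\mathsf{T}x$ over pairs with $x\in[0,1]^n$, $X$ symmetric, and $\mathrm{diag}(X)=x$. Let $S$ be the set of such pairs with $X\succeq xx^\mathsf{T}$. Let $P$ be the set of such pairs that satisfy, for all distinct $i,j,k$, the McCormick and triangle inequalities

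$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\},$$

$$X_{ij}+X_{ik}-X_{jk}\le x_i,\qquad x_i+x_j+x_k-X_{ij}-X_{ik}-X_{jk}\le 1 .$$

The dense bound is $g^*_{\mathrm{dense}}:=\min\{g(x,X):(x,X)\in P\cap S\}$. In [13] it is denoted $g^*_{\mathrm{SDP+Lin+Tr}}$.

### 2.2 Gradient Inequalities on a Sparsity Pattern

For $Q\succeq0$ and $y\in[0,1]^n$, the *gradient inequality* is

$$\langle Q,X\rangle\ge 2y^\mathsf{T}Qx-y^\mathsf{T}Qy. \tag{1}$$

Its right-hand side is largest for $y=x$. Hence all inequalities (1) for a fixed $Q$ together say that $\langle Q,X-xx^\mathsf{T}\rangle\ge0$.

A *convexification* of $\gamma$ is a convex quadratic $f$ that agrees with $\gamma$ on $\{0,1\}^n$. It has the form $f(x)=x^\mathsf{T}Qx+(b-u)^\mathsf{T}x$ with $Q=A+\mathrm{Diag}(u)\succeq0$, and the method of [4] provides one. The *hybrid bound* $g^*_f$ of [13] is the minimum of $g$ over $P$ subject to (1) for this one matrix $Q$, that is, subject to $g(x,X)\ge f(x)$.

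For an instance supported on $G$, we define the *sparse bound* $g^*_G$ as the minimum of $g$ over $P$ subject to (1) for **all** $Q\succeq0$ supported on $G$. Only the variables $X_{ij}$ with $ij\in E$ are needed, because $P$ can be replaced by its projection, the odd-cycle relaxation. Passing to a graph $G'\supseteq G$ on the same vertices amounts to introducing additional variables, and

$$g^*_f\le g^*_G\le g^*_{G'}\le g^*_{\mathrm{dense}}\le\gamma^*. \tag{2}$$

**Proposition 1.** *The bound $g_G^*$ is the minimum of $g(x,X)$ over those $(x,X)\in S$ for which some $(x,X')\in P$ has $X'_{ij}=X_{ij}$ for all $ij\in E$.*

*Proof.* Consider a partial symmetric matrix specified on the diagonal and on $E$. It has a positive semidefinite completion if and only if its inner product with every $Q\succeq0$ supported on $G$ is non-negative; see [10, Lemma 1]. Apply this to $X'-xx^\mathsf{T}$ for $(x,X')\in P$, and note that $g$ does not depend on the unspecified entries. □

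### 2.3 Cut Coordinates

For a finite set $W$, consider symmetric matrices $d\in[0,1]^{W\times W}$ with zero diagonal. Put

$$\mathrm{ELL}:=\{d: J-2d\succeq0\},$$

$$\mathrm{MET}:=\{d: d_{ij}\le d_{ik}+d_{jk},\ \ d_{ij}+d_{ik}+d_{jk}\le2\ \text{ for all } i,j,k\}.$$

Both sets contain the incidence matrices of all cuts. Membership in either is preserved by deleting a vertex, by duplicating a vertex at distance $0$, and by adding a vertex at distance $\frac12$ from all others.

Let $H$ be a graph on $W$. A *pair on $H$* consists of $d\in\mathrm{ELL}$ and $d'\in\mathrm{MET}$ that agree on $E(H)$. We call $H$ **lossless** if, for every pair on $H$, some matrix in $\mathrm{ELL}\cap\mathrm{MET}$ agrees with it on $E(H)$.

For $w\in\mathbb R^{E(H)}$, write $w\cdot d=\sum_{ij\in E(H)}w_{ij}d_{ij}$. Let

$$\mathrm{sparse}(H,w)\le\mathrm{dense}(w)\le\mathrm{opt}(w)$$

be the minima of $w\cdot d$ over pairs on $H$, over $\mathrm{ELL}\cap\mathrm{MET}$, and over cuts (including the empty cut), respectively. By convexity and compactness, $H$ is lossless if and only if the first two agree for all $w$.

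Let $\widehat G$ be $G$ together with a new vertex $0$ adjacent to all others. The covariance map

$$d_{0i}=x_i,\qquad d_{ij}=x_i+x_j-2X_{ij}$$

takes $P$ onto $\mathrm{MET}$ and $S$ onto $\mathrm{ELL}$ [5, 6]. It turns $g$ into $w\cdot d$ with $w_{ij}=-A_{ij}$ and $w_{0i}=(b+Ae)_i$. Every $w\in\mathbb R^{E(\widehat G)}$ arises in this way. By Proposition 1,

$$g^*_G=\mathrm{sparse}(\widehat G,w),\qquad g^*_{\mathrm{dense}}=\mathrm{dense}(w),\qquad\gamma^*=\mathrm{opt}(w). \tag{3}$$

For a Maximum Cut instance written as a QUBO, $b=0$ and $Ae=0$. The vertex $0$ then carries no weight and can be deleted. So the relevant graph is $\widehat G$ for QUBO and $G$ itself for Maximum Cut.

We use two known facts.

* **(F1)** The projection of $\mathrm{MET}$ onto $E(H)$ is described by the bounds $0\le d_{ij}\le1$ and the odd-cycle inequalities of the chordless cycles of $H$ [1, 2]. For a triangle, these are its four triangle inequalities.
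* **(F2)** If $H$ has no $K_5$ minor, this projection is the convex hull of the cuts of $H$ [2].

### 2.4 Related Completion Problems

For semidefiniteness alone, conditions on cliques guarantee a completion exactly for chordal graphs [9]. Barrett, Johnson and Loewy [3] and Johnson and McKee [11] characterized the graphs for which clique and cycle conditions suffice. These are the clique sums of chordal and series-parallel graphs; see [12] for recent work. Our characterization has a similar shape, and vertex splittings occur among the obstructions in both. However, their cycle conditions concern the arccosines of the entries and follow from semidefiniteness, whereas the triangle inequalities do not.

The closest result we know on two simultaneous requirements is due to Drew and Johnson [7]. On a connected graph, all partial doubly nonnegative matrices have doubly nonnegative completions exactly when every block is complete. Nonnegativity constrains each missing entry separately, while the triangle inequalities couple the missing entries to one another and to the specified ones. We are not aware of an earlier characterization for $\mathrm{ELL}\cap\mathrm{MET}$.

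## 3 The Lossless Sparsity Patterns

We first show how lossless graphs can be combined. We then exhibit six graphs that are not lossless, prove that they are the only obstructions, and return to QUBO.

### 3.1 Gluing along a Vertex or an Edge

**Lemma 1.** *Let $H=H_1\cup H_2$, where the common vertices of $H_1$ and $H_2$ form a clique $C$ in both graphs and $|C|\le2$. If $H_1$ and $H_2$ are lossless, then so is $H$.*

*Proof.* In terms of $Y=J-2d$, the four triangle inequalities on $i,j,k$ read

$$|Y_{ik}+Y_{jk}|\le1+Y_{ij},\qquad |Y_{ik}-Y_{jk}|\le1-Y_{ij}. \tag{4}$$

They hold trivially if indices coincide.

Take a pair on $H$. Its restrictions to $H_1$ and $H_2$ have completions in $\mathrm{ELL}\cap\mathrm{MET}$, and these agree on $C$. Write the two matrices $Y$ as Gram matrices of unit vectors $v_i$. As is usual in semidefinite completion, we place these vectors so that those of $C$ coincide, spanning a subspace $L$, and so that the components in $L^\perp$ of vectors from different sides are orthogonal.

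The joint Gram matrix $Y$ is positive semidefinite and has the required entries on $E(H)$. By symmetry, it remains to verify (4) for $i,j\in V(H_1)$ and $k\in V(H_2)$. If $\bar v_k$ is the projection of $v_k$ onto $L$, this means that $\bar v_k$ lies in

$$K:=\{v:\ |\langle v,v_i+v_j\rangle|\le1+Y_{ij},\ \ |\langle v,v_i-v_j\rangle|\le1-Y_{ij}\}.$$

The set $K$ is convex and contains $0$. By (4) on the first side, it contains $\pm v_r$ for every $r\in C$.

If $C=\emptyset$, then $\bar v_k=0$. Otherwise write $C=\{r,s\}$, allowing $r=s$. The vectors $v_\pm=\frac12(v_r\pm v_s)$ are orthogonal and span $L$. The inequalities (4) on $r,s,k$ say that $|\langle v_k,v_\pm\rangle|\le\|v_\pm\|^2$. Hence $\bar v_k=\lambda v_++\mu v_-$ with $|\lambda|,|\mu|\le1$. So $\bar v_k$ is a convex combination of $\pm v_r$ and $\pm v_s$, and it lies in $K$. □

### 3.2 Six Obstructions

Start from $K_5$ on the vertices $p,q,t_1,t_2,t_3$, and add a vertex $a$ as in Table 1. In particular, $O_0$ is $K_5$ with one edge subdivided, and $O_3$ is $K_6$ minus an edge. The graph $O_4$ consists of $K_5$ and $K_4$ glued along a triangle, so Lemma 1 will not extend to $|C|=3$.

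| Graph | Edges removed from $K_5$ | Neighbors of $a$ |
|---|---|---|
| $O_k$, $k=0,1,2,3$ | $pt_1$ | $p$, $t_1$, and $k$ of the vertices $q,t_2,t_3$ |
| $O_4$ | none | $t_1,t_2,t_3$ |
| $O_5$ | $pt_1$, $pt_2$ | $p,t_1,t_2$ |

Table 1: The six obstructions.

We construct pairs on these graphs close to the empty cut, using the following scaling. A matrix is *Euclidean* if its entries are the squared distances of points in a Euclidean space. A *metric* may have zero distances.

**Lemma 2.** *Let $D$ be Euclidean, let $D'$ be a metric, and let $\eta>0$. For all sufficiently small $\varepsilon>0$,*

$$\varepsilon\,(D+\eta(J-I))\in\mathrm{ELL}\qquad\text{and}\qquad\varepsilon\,(D'+\eta(J-I))\in\mathrm{MET}.$$

*Proof.* For $\beta\perp e$ we have $\beta^\mathsf{T}D\beta\le0$. Hence $-D-\eta(J-I)$ is positive definite on $e^\perp$, and it becomes positive semidefinite after adding a large multiple of $J$. This gives the first claim. The second matrix is a metric, and its upper bounds hold for small $\varepsilon$. □

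**Lemma 3.** *For each $k\in\{0,\dots,5\}$ there is $w\in\mathbb R^{E(O_k)}$ that is non-negative on $\mathrm{ELL}\cap\mathrm{MET}$ and negative on some pair on $O_k$. For $k\le3$, it vanishes outside $E(O_0)$.*

*Proof.* Order the vertices as $p,q,t_1,t_2,t_3,a$. For $\beta\perp e$, the negative type form

$$N_\beta(d):=-\sum_{i<j}\beta_i\beta_jd_{ij}=\tfrac14\beta^\mathsf{T}(J-2d)\beta$$

is non-negative on $\mathrm{ELL}$. On the squared distances of points $z_i$, it equals $\|\sum_i\beta_iz_i\|^2$. The form $T_{ij}(d):=d_{ia}+d_{aj}-d_{ij}$ is non-negative on $\mathrm{MET}$.

We use $\beta=(3,3,-2,-2,-2,0)$, the classical witness that the path metric of $K_{2,3}$ is not of negative type (cf. [6]), and $\beta'=(4,4,-3,-3,-3,1)$. Define

$$w\cdot d:=\begin{cases}N_\beta+6T_{pt_1}&\text{for }k\le3,\\ N_{\beta'}+4T_{pq}&\text{for }k=4,\\ N_\beta+6T_{pt_1}+6T_{pt_2}&\text{for }k=5.\end{cases} \tag{5}$$

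These forms are non-negative on $\mathrm{ELL}\cap\mathrm{MET}$. The coefficient of $d_{pt_1}$ cancels in the first, those of $d_{ap},d_{aq}$ in the second, and those of $d_{pt_1},d_{pt_2}$ in the third. So they are supported on $O_0$, $O_4$ and $O_5$, respectively.

By Lemma 2 with small $\eta$, it suffices to find a Euclidean $D$ with $w\cdot D<0$ that agrees with a metric on $E(O_k)$. In all cases, place five vertices in $\mathbb R^4$ as

$$p,q=(0,0,\pm\sqrt3,0),\qquad t_1=(2,0,0,0),\qquad t_2,t_3=(-1,\pm\sqrt3,0,0).$$

Then $D_{pq}=D_{t_it_j}=12$ for $i\ne j$, and $D_{pt_i}=D_{qt_i}=7$. Moreover, $N_\beta(D)=0$. Note that any three numbers in $[6,12]$ satisfy the metric inequalities.

*Case $k\le3$.* Put $a=(\frac12,0,\frac56\sqrt3,\sqrt{2/3})$. Its squared distances to $p,q,t_1,t_2,t_3$ are $1,11,5,8,8$. Hence $w\cdot D=6(1+5-7)=-6$.

Change the entry on the non-edge $pt_1$ to $6$. The triangles avoiding $a$ have all entries in $[6,12]$. Those containing $a$ have the entries

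$$(1,11,12),\ (1,5,6),\ (1,8,7),\ (11,5,7),\ (11,8,7),\ (5,8,12),\ (8,8,12).$$

So the result is a metric.

*Case $k=4$.* Put $a=(0,0,\frac34\sqrt3,\frac14\sqrt5)$. Its squared distances are $\frac12,\frac{19}2,6,6,6$, and $N_{\beta'}(D)=\|a\|^2=2$. Hence $w\cdot D=2+4(10-12)=-6$. Changing the entries on the non-edges $ap$ and $aq$ to $6$ puts all off-diagonal entries in $[6,12]$.

*Case $k=5$.* With the same point $a$, we have $w\cdot D=12(\frac12+6-7)=-6$. Give the non-edges $pt_1,pt_2,at_3,aq$ the values $6,6,7,12$. Then $a$ and $p$ have equal distances to every other vertex, and all off-diagonal entries except $D_{ap}=\frac12$ lie in $[6,12]$. This is a metric. □

The next lemma transfers these examples to larger graphs. It separates the graph $H$ carrying the weights from the graph $H'$ carrying the variables, which will be needed in Section 4.

**Lemma 4.** *Let $O_k$ and $w$ be as in Lemma 3, and let $H\subseteq H'$ be graphs on the same vertex set. Let $U_i$, $i\in V(O_k)$, be disjoint non-empty vertex sets, each connected in $H$, such that*

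1. *an edge of $H$ joins $U_i$ and $U_j$ whenever $w_{ij}\ne0$, and*
2. *no edge of $H'$ joins $U_i$ and $U_j$ if $i\neq j$ and $ij\notin E(O_k)$.*

*Then $\mathrm{sparse}(H',\tilde w)<0=\mathrm{dense}(\tilde w)=\mathrm{opt}(\tilde w)$ for all $\tilde w$ in a non-empty open subset of $\mathbb R^{E(H)}$.*

*Proof.* For each $i$, choose a vertex $r_i\in U_i$ and a spanning tree of $H[U_i]$. Define $w'$ by putting each non-zero $w_{ij}$ on one edge $h_{ij}$ of $H$ between $U_i$ and $U_j$, the weight $\|w\|_1$ on every tree edge, and zero elsewhere.

Let $d\in\mathrm{ELL}\cap\mathrm{MET}$, and let $\ell$ be the sum of its entries over all tree edges. The triangle inequalities give $|d_{h_{ij}}-d_{r_ir_j}|\le\ell$. Therefore

$$w'\cdot d\ \ge\ \sum_{ij} w_{ij}\,d_{r_ir_j}\ \ge\ 0 .$$

Next, take the pair from Lemma 3. In both matrices, make the vertices of $U_i$ duplicates of $i$, and add each remaining vertex at distance $\frac12$ from all others. By condition 2, this gives a pair on $H'$. Its entries on tree edges are zero, so $w'$ is negative on it.

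Both properties persist if each entry of $w'$ is increased by a sufficiently small positive amount, and such vectors form an open set. Finally, the empty cut has value $0$. □

### 3.3 The Characterization

A *small separator* is a clique of at most two vertices, possibly empty, whose removal leaves a disconnected graph.

**Lemma 5.** *If $H$ is not complete, has a $K_5$ minor, and has no small separator, then one of $O_0,\dots,O_5$ is an induced minor of $H$.*

*Proof.* We distinguish two cases.

*Case 1: $H$ has no clique of five vertices.* Some sequence of edge contractions creates such a clique. Consider the first contraction that does, say of the edge $rs$. Just before it, there is a clique $K$ of four vertices, each adjacent to $r$ or $s$.

Let $M_r,M_s\subseteq K$ be the sets of non-neighbors of $r$ and of $s$. They are disjoint. They are also non-empty, since there is no clique of five vertices yet.

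If $M_r=\{t\}$, then $K\cup\{r\}$ induces $K_5$ minus the edge $rt$, and $s$ is adjacent to both $r$ and $t$. So $K\cup\{r,s\}$ induces some $O_k$ with $k\le3$. The same holds if $|M_s|=1$. Otherwise $|M_r|=|M_s|=2$, and the induced graph is $O_5$.

*Case 2: $H$ has a maximal clique $K$ with $|K|\ge5$.* Since $H$ is not complete, $H-K$ has a component. This component has at least three neighbors in $K$, as they would otherwise form a small separator.

Choose an inclusion-minimal connected set $U$ outside $K$ with at least three neighbors in $K$. We claim that some vertex of $K$ has no neighbor in $U$. If $|U|=1$, this follows from the maximality of $K$. If $|U|\ge2$, split $U$ into two non-empty connected sets. By minimality each has at most two neighbors in $K$, so $U$ has at most four.

Contract $U$ to one vertex. From $K$, keep three of its neighbors, one non-neighbor, and any fifth vertex, and delete everything else. The result is $K_5$ together with a vertex of degree three or four, that is, $O_4$ or $O_3$. □

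We can now prove the main result.

**Theorem 2.** *For every graph $H$, the following are equivalent.*

*(a) $H$ is lossless, that is, $\mathrm{sparse}(H,w)=\mathrm{dense}(w)$ for all $w\in\mathbb R^{E(H)}$.*

*(b) For all $w\in\mathbb R^{E(H)}$ with $\mathrm{dense}(w)=\mathrm{opt}(w)$, also $\mathrm{sparse}(H,w)=\mathrm{opt}(w)$.*

*(c) None of $O_0,\dots,O_5$ is an induced minor of $H$.*

*(d) $H$ can be built from complete graphs and graphs without a $K_5$ minor by repeatedly gluing along cliques of at most two vertices, without deleting edges.*

*If these conditions fail, then (b) is violated on a non-empty open set of weight vectors.*

*Proof.* Clearly, (a) implies (b).

If $O_k$ is an induced minor of $H$, its branch sets satisfy the hypotheses of Lemma 4 with $H'=H$. This shows that (b) implies (c), and it also gives the last assertion.

We prove that (c) implies (d) by induction on the number of vertices. If $H$ has a small separator, it is glued from two smaller induced subgraphs, and these satisfy (c). Otherwise Lemma 5 shows that $H$ is complete or has no $K_5$ minor.

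Finally, complete graphs are lossless by definition. Graphs without a $K_5$ minor are lossless by (F2), because convex combinations of cuts lie in $\mathrm{ELL}\cap\mathrm{MET}$. So (d) implies (a) by Lemma 1. □

No obstruction can be dropped from (c), since the six graphs have the same order and are pairwise non-isomorphic.

Taking $H=G$, the theorem settles the question for Maximum Cut with weights of arbitrary sign. It also has a consequence for metrics of negative type, which are the metrics that are Euclidean in the above sense.

**Corollary 3.** *A connected graph $H$ satisfies the conditions of Theorem 2 if and only if every vector in $\mathbb R^{E(H)}$ that extends both to a Euclidean matrix and to a metric extends to a metric of negative type.*

*Proof.* Let $H$ be lossless and let $z$ have both extensions. Matrices in $\mathrm{ELL}$ are Euclidean. So by Lemma 2, the vector $z+\eta e$ extends to a metric of negative type for every $\eta>0$. Since $H$ is connected, these metrics remain bounded as $\eta\to0$, and a limit point extends $z$.

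If $H$ is not lossless, Lemma 4 gives a vector $w$ with $\mathrm{dense}(w)=0$ and a pair on which $w$ is negative. Suppose a metric of negative type agreed with this pair on $E(H)$. Lemma 2 would turn it into a point of $\mathrm{ELL}\cap\mathrm{MET}$ with negative value, a contradiction. □

### 3.4 Consequences for QUBO and for the Hybrid Algorithm

**Theorem 4.** *Let $G$ be a graph.*

*(i) The equality $g^*_G=g^*_{\mathrm{dense}}$ holds for all instances supported on $G$ if and only if every block of $G$ is complete or series-parallel. Otherwise, $g^*_G<g^*_{\mathrm{dense}}=\gamma^*$ on a non-empty open set of these instances.*

*(ii) Every instance supported on $G$ has a convexification $f$ with $g^*_f=g^*_{\mathrm{dense}}$ if and only if $G$ is series-parallel. Otherwise, some instance has $g^*_f<g^*_{\mathrm{dense}}=\gamma^*$ for all its convexifications.*

*Proof.* (i) The graph $\widehat G$ is glued from the graphs $\widehat B$, for the blocks $B$ of $G$, along cliques $\{0\}$ or $\{0,i\}$. If $B$ is complete, so is $\widehat B$. If $B$ is series-parallel, then $\widehat B$ has no $K_5$ minor. So the condition on the blocks implies condition (d) for $\widehat G$.

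If some block $B$ is neither complete nor series-parallel, then $\widehat B$ is 3-connected, is not complete, and has a $K_5$ minor. By Lemma 5, it has an obstruction as an induced minor, and hence so does $\widehat G$. Both claims now follow from Theorem 2 and (3).

(ii) If $G$ is series-parallel, the minimum of $g$ over $P$ is already $\gamma^*$ by (F2), as shown by Padberg [14]. Otherwise, by (i) and (2), we may assume that $G$ has a complete block with at least four vertices, say including $1,2,3,4$. Consider

$$\gamma(x)=(3x_1+3x_2-2x_3-2x_4)^2+x_1x_2 .$$

The linearization of the square is non-negative on $S$, and $X_{12}\ge0$ on $P$. Thus $g^*_{\mathrm{dense}}=\gamma^*=0$.

Set all further variables to zero, and let $x=(\frac14,\frac14,\frac38,\frac38)$. With unit vectors $e_i$, put

$$X=xx^\mathsf{T}+\tfrac3{16}(e_1-e_2)(e_1-e_2)^\mathsf{T}+\tfrac{15}{64}(e_3-e_4)(e_3-e_4)^\mathsf{T}.$$

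Then $(x,X)\in S$ and $g(x,X)=-\frac18$. Hence $f(x)\le-\frac18$ for every convexification $f$.

Now define $X'$ by $\mathrm{diag}(X')=x$ and

$$X'_{12}=0,\qquad X'_{34}=\tfrac18,\qquad X'_{13}=X'_{14}=X'_{23}=X'_{24}=\tfrac3{16}.$$

In cut coordinates, all distances among $0,1,2,3,4$ lie in $[\frac14,\frac12]$, so $(x,X')\in P$. Its value is $\frac92+3+1-9=-\frac12$.

Writing $x$ as a convex combination of binary vectors gives another point $(x,X'')\in P$, with $g(x,X'')\ge0$. On the segment between these two points, one has value $-\frac18\ge f(x)$. It satisfies all gradient inequalities of $f$, so $g^*_f\le-\frac18$. □

Thus the hybrid algorithm is guaranteed to reach the dense bound precisely on those patterns where the linear relaxation needs no gradient inequality at all.

## 4 Recovering the Dense Bound with Additional Variables

By Theorem 4, the dense bound is recovered if every block that is not series-parallel is made complete. One might hope that far fewer variables suffice, because the new ones have no objective coefficient. This is not so for 3-connected graphs. We write $K_n-ij$ for the complete graph with the single edge $ij$ removed.

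**Theorem 5.** *Let $i,j$ be non-adjacent vertices of $G$ that are branch vertices of a subdivision of $K_4$ in $G$. Then*

$$g^*_{K_n-ij}<g^*_{\mathrm{dense}}=\gamma^*$$

*on a non-empty open set of instances supported on $G$. In particular, if $G$ is 3-connected and $G'\supseteq G$ satisfies $g^*_{G'}=g^*_{\mathrm{dense}}$ for all instances supported on $G$, then $G'=K_n$.*

*Proof.* Let $k,l$ be the other two branch vertices. We apply Lemma 4 with the obstruction $O_3$, with $H=\widehat G$, and with $H'$ the complete graph on $\{0,\dots,n\}$ minus $ij$.

Put $U_p=\{i\}$, $U_{t_1}=\{j\}$ and $U_q=\{0\}$. Let $U_a$ be the interior of the path from $i$ to $j$, which is non-empty. Let $U_{t_2}$ consist of $k$ and the interiors of its three paths. Let $U_{t_3}$ consist of $l$ and the interiors of its paths to $i$ and $j$.

Condition 1 holds because $w$ vanishes outside $E(O_0)$. Condition 2 holds because $pt_1$ is the only non-edge of $O_3$. The first claim now follows from (3).

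Let $G$ be 3-connected and let $i,j$ be non-adjacent. By Menger's theorem, they are joined by three internally disjoint paths, each with non-empty interior. As $G-\{i,j\}$ is connected, it contains a path joining two of these interiors. A shortest such path meets the three paths only in its ends. It therefore completes a subdivision of $K_4$ with $i$ and $j$ among the branch vertices. By the first claim and (2), $G'$ must contain $ij$. □

In Theorem 5 the instance depends on the omitted variable. A cutting plane method could choose its variables after seeing the instance. The last result shows that it may still need a constant fraction of all of them.

**Theorem 6.** *For every $N\ge1$ there is an instance with $n=10N$ variables whose sparsity graph $G$ has $O(n)$ edges and pathwidth at most $16$, together with a set $F$ of $N^2$ non-edges, such that*

$$g^*_{G'}<g^*_{\mathrm{dense}}=\gamma^*$$

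*for every $G'\supseteq G$ that does not contain all of $F$.*

*Proof.* **The instance.** Let $z\in\{0,1\}^{5N}$ have the coordinates $u_k,y_{k1},y_{k2},y_{k3},y_{k4}$ for $k=1,\dots,N$. Define the linear forms

$$\sigma_0=0,\qquad\sigma_k=y_{k1}+y_{k2}-y_{k3}-y_{k4},\qquad r_k=u_k+\sigma_{k-1}-\sigma_k .$$

Put $U=\sum_ku_k$ and $R=\sum_kr_k=U-\sigma_N$. Take a second, primed copy of all variables and forms. For $x=(z,z')$, let

$$\gamma(x)=\Big[N\sum_{k=1}^N\big(r_k^2+r_k'^2\big)-2RR'\Big]+2UU'. \tag{6}$$

Since $UU'-RR'=U\sigma_N'+\sigma_NU'-\sigma_N\sigma_N'$, the products $u_iu_j'$ cancel. Let $F$ consist of these $N^2$ pairs.

Every edge of $G$ lies within the support of some $r_k$ or $r_k'$, or meets one of the eight variables of $\sigma_N$ and $\sigma_N'$. Adding these eight variables to the supports of $r_1,\dots,r_N,r_1',\dots,r_N'$ gives a path decomposition with bags of size at most $17$. This proves the claims about $G$.

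By the Cauchy–Schwarz inequality, the bracket in (6) is at least $(R-R')^2$ for all real $x$. Its linearization is therefore non-negative on $S$. The linearization of $UU'$ is non-negative on $P$. Hence $g^*_{\mathrm{dense}}=\gamma^*=0$.

**A point of negative value.** Fix $i$ and $j$. By (2), we may assume that $u_iu_j'$ is the only non-edge of $G'$.

Let $Z_0$ be the set of binary $z$ with $u=0$ and $\sigma_1=\dots=\sigma_N=0$. Let $z^i$ have $u_i=1$ and $y_{k1}=1$ for $k\ge i$, and all other coordinates zero. All forms $r_k$ vanish on $Z_0$ and at $z^i$. We need the following property:

$(*)$ On any set of at most two coordinates not containing $u_i$, the vector $z^i$ agrees with some element of $Z_0$.

To see this, start from zero. For each selected coordinate $y_{k1}$ with $k\ge i$, set it to one, together with an unselected coordinate among $y_{k3},y_{k4}$.

Put $x^*=(z^i,z^j)$ and

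$$Z=\big((Z_0\cup\{z^i\})\times(Z_0\cup\{z^j\})\big)\setminus\{x^*\}.$$

Then $\gamma$ vanishes on $Z$, and $\gamma(x^*)=2$. For binary $v$, let $M(v)=\binom1v\binom1v^\mathsf{T}$, and let $\bar M$ be the average of $M(v)$ over $v\in Z$. For $0<\eta\le1/|Z|$, define $(x,X)$ by

$$\begin{bmatrix}1&x^\mathsf{T}\\x&X\end{bmatrix}=(1+\eta)\bar M-\eta M(x^*). \tag{7}$$

Then $\mathrm{diag}(X)=x$ and $g(x,X)=-2\eta<0$.

**Feasibility.** The vector $x^*=(z^i,0)+(0,z^j)-(0,0)$ is an affine combination of points of $Z$. So $\binom1{x^*}$ lies in the range of $\bar M$. Hence (7) is positive semidefinite for small $\eta$, and $(x,X)\in S$.

Consider a McCormick or triangle inequality whose index set does not contain both $u_i$ and $u_j'$. We claim that some point of $Z$ agrees with $x^*$ on its at most three indices. If all indices lie in one copy, replace the other half of $x^*$ by zero. Otherwise each copy contains at most two indices. In at least one copy the special coordinate is not among them, and $(*)$ applies there.

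Let $s\ge0$ be the slack of this inequality at $x^*$. The slack is non-negative on $Z$ and equals $s$ at some point of $Z$. So the slack at $(x,X)$ is at least $(1+\eta)s/|Z|-\eta s\ge0$.

In cut coordinates, the point thus satisfies the inequalities of all triangles of $\widehat{G'}$. This graph is complete except for one edge, so it has no other chordless cycles. By (F1), some point of $P$ agrees with $(x,X)$ except in the entry for $u_iu_j'$. Proposition 1 gives $g^*_{G'}\le-2\eta<0$. □

## 5 Conclusion

Semidefiniteness and the triangle inequalities can each be restricted to a sparsity pattern at no cost. For QUBO, restricting both is free for all instances only when every block is complete or series-parallel. For Maximum Cut with weights of arbitrary sign, six induced minors mark the boundary. Additional variables can repair the loss, but a 3-connected QUBO pattern needs all of them to cover all its instances, and a single sparse instance can need quadratically many.

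These limitations concern inequalities that are valid for one of the two relaxations separately. The forms in (5) give valid inequalities that also preserve the pattern and that the two families together do not imply. They arise when a semidefinite inequality and triangle inequalities cancel on the missing entries, which makes them natural candidates for separation in sparse solvers. It remains open exactly which additional variables are needed for a block that has both a $K_4$ minor and a separator of two vertices.
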